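# Memory Needed for Near-Optimal Localization of Planar Robot Convoys: Nearly Tight Bounds in Network Size and Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this article, we determine, up to logarithmic factors, how much memory a convoy of $N$ robots needs in order to localize itself over $T$ steps within a fixed factor $\rho>1$ of the centralized mean squared error. The setting is the linearized planar pose graph with point robots, known initial poses, unit isotropic noise, and at most unit speed and sensing range. Robots may observe each other only if their indices differ by at most a fixed $w\ge3$. In the worst case over missions, $\tilde\Theta(\min\{N,T^{2/3}\})$ bits per robot are necessary and sufficient. The lower bound allows nonlinear, randomized estimators with unlimited computation and communication. It uses a mission in which the robots trace a linkage that multiplies a vector by a dense matrix. The upper bound follows from a structural theorem: the off-diagonal blocks of the marginal information matrix have rank $O(T^{2/3}\log(1/\delta))$ up to error $\delta$. Thus, no near-optimal estimator has memory per robot that is independent of both network size and time, although filtering and smoothing can both be beaten by a polynomial factor.**

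***Index Terms*—Cooperative localization, factor graphs, hierarchical matrices, memory lower bounds.**

## I. Introduction

A team of robots can compute its optimal pose estimate in two standard ways. A Kalman filter forgets old measurements but maintains a dense covariance, which takes $O(N)$ numbers per robot [2]. A smoother preserves sparsity but retains the history, which takes $O(T)$ numbers per robot. The first scales with time, and the second with network size.

Matsuka and Chung [1] aim for both properties. Their incremental distributed factor graph optimization (iDFGO) algorithm keeps a sparse local graph on each robot and stops updating old consensus factors once they have settled. In a simulated planar formation, it tracks the centralized solution while recomputing a bounded number of variables per step. This raises the question of how much of the past a team can afford to stop consulting.

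We answer it for convoys, whose physical graph is a thickened path. Up to logarithmic factors, the answer is $\min\{N,T^{2/3}\}$ bits per robot. The obstruction is heading uncertainty. After driving straight for $\ell$ steps, a robot has error variance $\ell$ along its path and order $\ell^3$ across it. The drive therefore acts like a bar in a linkage, and a linkage can encode many linear relations.

### A. Related Work

*1) Scalable Localization and SLAM:* Distributed estimators with limited resources include finite-window methods [3] and incremental consensus methods [1], [4]. In simultaneous localization and mapping (SLAM), Frese [5] lists near-minimal uncertainty and linear storage among the requirements for an ideal algorithm. Sparse information filters [6] discard information to save storage. For rotation averaging and translation estimation taken separately, Tian and How [7] compress marginals with guarantees by sparsifying Laplacians. Our lower bound concerns the coupled problem and applies to every representation, sparse or otherwise.

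*2) Lower Bounds and Linkages:* The closest lower bounds we know are those of Dagan, Kur, and Shamir [8], who show that streaming linear regression needs quadratic memory. Their equations are dense, whereas each of ours is a relative pose measurement between neighbors. The mechanical view of pose graphs is classical [9]. So is the expressive power of trusses: planar spring networks realize general response matrices [10], and truss systems are as hard to solve as general linear systems [11]. We borrow the idea of computing with bars. The additional task here is to trace the bars with $N$ robots in $T$ steps, with losses small enough to reach the optimal exponent.

*3) Low-Rank Structure:* Bebendorf and Hackbusch [12] use energy estimates to approximate inverses of uniformly elliptic operators by hierarchical matrices. We follow that strategy, although pose graphs are not uniformly elliptic and their ranks can grow polynomially. Our dimension count is a trace argument in the spirit of [13], and our update schedule is the logarithmic method of [14].

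### B. Summary of Contributions and Article Organization

For the model of Section II, we prove three results.

1) For $w\ge3$, an estimator with $s\ge2$ bits per robot whose error is always within a factor $\rho$ of the centralized error satisfies $s\log^2s\ge c\min\{N,(T^2/\rho)^{1/3}\}$ (Theorem 1). This extends to nonlinear measurements at sufficiently low noise (Corollary 1).
2) For fixed $w$ and every mission, marginal information matrices have off-diagonal rank $O(T^{2/3}\log(1/\delta))$ up to error $\delta$ (Theorem 2).
3) For fixed $w$, an explicit estimator attains the factor $1+\varepsilon$ with $O(\min\{N,T^{2/3}\}\log^6(NT/\varepsilon))$ bits per robot (Theorem 3). Its communication is not localized.

To our knowledge, neither a polynomial lower bound on memory per robot nor a polynomial worst-case improvement on $\min\{N,T\}$ was previously known for this problem.

Section III proves the lower bound, Section IV proves the upper bound, and Section V lists open cases. Appendix A contains the proofs of three lemmas.

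## II. Problem Statement

We write $\|\cdot\|$ for the Euclidean and operator norms, $J$ for planar rotation by $\pi/2$, and $\log$ for the base-2 logarithm. The positive constants $c,C$ may change between occurrences. They are absolute in Section III and may depend on $w$ in Section IV. The symbol $\tilde\Theta$ hides powers of $\log(NT)$.

### A. Convoy Pose Graphs

Fix $N,T\ge2$ and $w\ge1$. A *mission* specifies nominal positions $p_{i,t}\in\mathbb R^2$ for $1\le i\le N$ and $0\le t\le T$, together with a set of edges. The edges of step $t\ge1$ are:

- the odometry edge $((i,t-1),(i,t))$ of every robot $i$;
- an arbitrary subset of the interrobot edges $((i,t),(j,t))$ with $i<j\le i+w$.

For each edge $e=(a,a')$, the vector $d_e\triangleq p_{a'}-p_a$ must satisfy $\|d_e\|\le1$. Robots are points and may coincide.

The unknown deviation of pose $a$ from its nominal value is $\xi_a=(r_a,\phi_a)$, with position part $r_a=(u_a,v_a)$ and heading part $\phi_a$. Initially, $\xi_{i,0}=0$. Each edge provides the linearized relative pose measurement

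$$y_e=A_e\xi+\nu_e,\qquad A_e\xi\triangleq\big(r_{a'}-r_a-\phi_aJd_e,\ \phi_{a'}-\phi_a\big)\tag{1}$$

where the $\nu_e\sim\mathcal N(0,I_3)$ are independent. The matrix $A$ stacks the $A_e$.

With a flat prior, the centralized maximum a posteriori (MAP) estimate at time $t$ is the least squares solution for the edges of steps $1,\dots,t$. Let $V_{i,t}$ be its mean squared error for $r_{i,t}$. This number depends on the mission but not on $\xi$.

### B. Memory and Accuracy

*Definition 1 (Memory):* An estimator *with $s$ bits per robot* carries a string of $sN$ bits from one step to the next. At step $t$, it receives this string, the nominal positions at times $t-1$ and $t$, and the edges and measurements of step $t$. It returns estimates $\hat r_{i,t}$ and a new string. The update may be any measurable map, depending on $N$, $T$, $t$, and a random seed.

The robots may thus pool their memory and communicate freely within a step. Finite memory requires a bounded range, so we call $\xi$ *admissible* if all its coordinates lie in $[-T^2,T^2]$. This range exceeds the $T^{3/2}$ scale of dead-reckoning drift.

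*Definition 2 (Competitive Estimator):* For $\rho\ge1$, an estimator is *$\rho$-competitive* if

$$\mathbb E\|\hat r_{i,t}-r_{i,t}\|^2\le\rho V_{i,t}$$

for every mission, every admissible $\xi$, every $i$, and every $t\ge1$.

## III. Lower Bound on Memory

We construct a mission whose geometry encodes a random matrix $H$. Until the last step, the data leave a vector $x$ largely undetermined, while certain robots are displaced by $Hx$. The last step reveals $x$ up to noise. The MAP estimate then recovers $Hx$, and an estimator that has forgotten $H$ cannot.

### A. Hard Mission

Let $b=2^L\ge8$ and $\ell\triangleq\lfloor T/(20b)\rfloor$. Assume that

$$T^2\ge C_1b^3\tag{2}$$

for a large absolute constant $C_1$. In particular, $\ell\ge2$ and $b\le\ell^2$. Let $W$ be a $b\times b$ Hadamard matrix, so that its entries are $\pm1$ and $W^\top W=WW^\top=bI_b$. Let $H$ be a $b\times b$ matrix with independent entries uniform on $[-1,1]$. Put $M\triangleq[W;H]\in\mathbb R^{2b\times b}$.

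A *team* has $n\triangleq6b(L+1)$ consecutively numbered robots. It consists of $2b$ *units*, one per row of $M$, and each unit consists of $L+1$ triples.

- For $1\le h\le L$, triple $h$ contains a *bus robot*, the *helper* of level $h$, and the *leader* of level $h$, in that order.
- Triple $L+1$ contains a bus robot, a *surveyor*, and a *beacon*.

All bus robots belong to level 0. The first bus robot of a unit is its leader of level 0.

Every robot starts at its *home*. The home of the $m$th bus robot of the team is $(m/2,0)$. Within a unit, let $[z,h]$ denote the home of the level-0 leader translated by $(\ell/4)(z-2,h)$. The helper and leader of level $h$ have home $[2,h]$. The surveyor has home $[2,L+1]$, and the beacon has home $[2,L]$.

Time is divided into *slots* of $\ell$ steps. In a slot, a robot either waits or *drives* along a segment in $\ell$ equal steps. Two robots *meet* if they end the slot at the same point and are joined by an edge at that step. An *excursion* takes two slots: a drive upward by $\ell/4$ and a drive back. In a *contact slot*, all bus robots wait at home, and consecutive ones are joined at each of the $\ell$ steps.

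All units execute Algorithm 1 simultaneously. Robots without an instruction wait, and only the stated interrobot edges are present.

**Algorithm 1: Schedule of unit $k$.**

$\mathrm{Sum}(0,\{i\})$: Perform a contact slot, an excursion of all bus robots, and another contact slot.

$\mathrm{Sum}(h,\mathcal I)$, for $h\ge1$ and an interval $\mathcal I$ of $2^h$ indices: Perform $\mathrm{Read}(h,\mathcal I')$ for each half $\mathcal I'$ of $\mathcal I$ in turn.

$\mathrm{Read}(h,\mathcal I')$: Set $\gamma=M_{ki}$ if $h=1$ and $\mathcal I'=\{i\}$, and set $\gamma=1$ if $h\ge2$. Define

$$P=[-\gamma,h],\qquad P'=[\gamma,h],\qquad Q_\pm=[\pm1,h-1].$$

Below, "leader" and "helper" refer to level $h$, and "lower leader" refers to level $h-1$.

1. The leader and helper drive to $P$ and meet.
2. The helper and lower leader drive to $Q_+$ and meet.
3. The helper drives to $P'$, and the lower leader drives home.
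4. Perform $\mathrm{Sum}(h-1,\mathcal I')$.
5. The leader and lower leader drive to $Q_-$ and meet.
6. The leader drives to $P'$ and meets the helper. The lower leader drives home.
7. The leader and helper drive home.
8. All robots of level $h-1$ make an excursion.

The mission begins with $\mathrm{Sum}(L,\{1,\dots,b\})$. Next, each surveyor drives down to $[2,L]$ and meets the level-$L$ leader. Everyone then waits until time $T$. At step $T$, in units $k\le b$ only, the beacon is joined to the level-$L$ leader. The level-$L$ leaders of the other $b$ units are the *targets*.

The motion takes $8(2b-2)+4b+1<20b$ slots, so it ends by time $T-1$. Each driving step has length between $1/4$ and $3/4$, and joined robots differ in index by at most 3. Hence, this is a valid mission for $w\ge3$.

### B. Properties of the Mission

The construction rests on one identity. In a Read, let $(U,v)$ and $(U',v')$ be the leader's position deviations after instructions 1 and 6. Let $(q_\pm,v_\pm)$ be those of the lower leader at $Q_\pm$. The stretches of the sides $PQ_\pm$ and $Q_\pm P'$, multiplied by their lengths in bracket coordinates, are

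$$f_\pm=(\gamma\pm1)(q_\pm-U)-(v_\pm-v),\qquad f'_\pm=(\gamma\mp1)(U'-q_\pm)+(v'-v_\pm).$$

Expanding these expressions gives

$$U'-U=\gamma(q_--q_+)+\tfrac12\big(f_+-f'_+-f_-+f'_-\big).\tag{3}$$

Odometry measures stretches accurately. Up to these measurable terms, a Read adds $\gamma$ times the lower leader's horizontal increment to the leader's horizontal deviation.

*Lemma 1 (Centralized Accuracy):* Under (2), every target $i$ satisfies $\mathbb E_HV_{i,T}\le CTL$.

*Lemma 2 (Hidden Deformation):* Assume (2) and put $\alpha^2\triangleq\ell^3/(bL)$. For every $H$ and every $x\in[-\alpha,\alpha]^b$, there is an admissible $\xi(H,x)$ with the following properties.

1) At time $T$, the level-$L$ leader of unit $k$ has $u=(Mx)_k$.
2) On the edges of step $T$, the values $A_e\xi$ depend only on $x$, and all heading deviations are zero.
3) For $x$ uniform on the cube, $\mathbb E_x\sum_e\|A_e\xi\|^2\le Cb$, where the sum is over the edges of steps before $T$.

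The third lemma states that a random matrix cannot be applied accurately from a short description, even if the description may depend weakly on the query.

*Lemma 3 (Matrix Queries):* Let $b$ be a multiple of 8. Let $\mathbf H$ be block diagonal with $B$ independent blocks distributed as $H$, and let $g$ be independent and uniform on $[-1,1]^{Bb}$. Let $Y$ equal $a(\mathbf H,g)$ plus independent standard Gaussian noise, where $\mathbb E\|a\|^2\le C_0Bb$. Suppose that $\mu=\mu(\mathbf H,Y)$ takes at most $2^{C_0Bb^2}$ values. Then, for independent randomness $\omega$, every function $\hat z(\mu,g,\omega)$ satisfies

$$\mathbb E\|\hat z-\mathbf Hg\|^2\ge c_0Bb^2$$

where $c_0>0$ depends only on $C_0$.

Lemmas 1–3 are proved in Appendix A.

### C. Memory–Accuracy Tradeoff

*Theorem 1 (Memory Lower Bound):* Let $w\ge3$ and $s\ge2$. If an estimator with $s$ bits per robot is $\rho$-competitive, then

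$$s\log^2s\ge c\min\{N,(T^2/\rho)^{1/3}\}.\tag{4}$$

*Proof:* Take the least $b=2^L\ge8$ with $b\ge s(L+1)$. Then, $L=O(\log s)$, $b=O(s\log s)$, and $n=O(s\log^2s)$. If $N<n$ or (2) fails, (4) follows at once.

Otherwise, form $B=\lfloor N/n\rfloor$ teams with independent matrices, collected in $\mathbf H$. The remaining robots wait with zero deviation. The total memory is

$$sN\le2sBn\le12Bb^2.$$

Draw $g$ as in Lemma 3, and give each team the deformation of Lemma 2 for its part of $x=\alpha g$. Condition on the estimator's seed.

Let $Y$ consist of the measurements before step $T$, and let $\mu$ be the string carried into step $T$. The mission is determined by $\mathbf H$, so $\mu$ is a function of $(\mathbf H,Y)$. Lemma 2 bounds the expected squared norm of the mean of $Y$ by $CBb$.

The nominal positions at times $T-1$ and $T$ do not depend on $\mathbf H$. By property 2 of Lemma 2, the final output is therefore a function of $\mu$, $g$, and the noise $\omega$ of step $T$.

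The horizontal deviations of the $Bb$ targets form the vector $\alpha\mathbf Hg$. By Lemma 3, their average mean squared error is at least $c\alpha^2b=c\ell^3/L$. This holds for every seed, and hence on average over seeds. By competitiveness and Lemma 1, the same average is at most $\rho CTL$. Since $\ell\ge T/(40b)$,

$$\rho\ge\frac{c\ell^3}{TL^2}\ge\frac{cT^2}{b^3L^2}\ge\frac{cT^2}{s^3\log^5s}.$$

This implies (4). ■

*Corollary 1 (Nonlinear Measurements):* Suppose that each edge reports the exact planar relative pose, with real-valued angles, plus $\mathcal N(0,\sigma^2I_3)$ noise, where $0<\sigma\le(NT)^{-5}$. Call an estimator $\rho$-competitive if, on every true trajectory with edges of length at most 1, its position errors are at most $\rho$ times their Cramér–Rao bounds. Then, Theorem 1 remains valid.

*Proof:* In the preceding proof, use true positions $p+\sigma r$ and true headings $\sigma\phi$. All edges still have length at most 1. After subtracting $(d_e,0)$ and dividing by $\sigma$, a measurement equals (1) up to an $O(\sigma T^4)$ change in its mean. There is no change at step $T$, where $\phi=0$. The changes have total squared norm $O(NT\sigma^2T^8)=O(1)$, so Lemma 3 applies as before.

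The Cramér–Rao bound is $\sigma^2V_{i,T}$, with $A$ evaluated at the true positions. This perturbs $A$ by $O(\sigma T^2)$ in norm. The least singular value of $A$ is at least $c/T^2$ by Lemma 4 below. Since $T$ is large by (2), the bound of Lemma 1 changes by at most a constant factor. ■

## IV. Incremental Estimation With Nearly Optimal Memory

Each pose belongs to at most $2w+2$ edges, so $\|A\|^2\le\Lambda$ for a constant $\Lambda=\Lambda(w)\ge1$.

For a time block $(t_0,t_1]$, restrict $A$ and $y$ to the edges of its steps. Let $\zeta\in\mathbb R^{6N}$ collect the deviations at times $t_0$ and $t_1$, treated as free variables. Minimizing $\|A\xi-y\|^2$ over the intermediate times leaves

$$\zeta^\top S\zeta-2\eta^\top\zeta+\text{constant}.\tag{5}$$

We call $(S,\eta)$ the *summary* of the block, and $S$ its marginal information matrix.

### A. Off-Diagonal Rank

*Lemma 4 (Drift of One Robot):* Consider one robot at $\tau$ or fewer consecutive times, with $\xi=0$ at the first. Then,

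$$\sum_t\|\xi_t\|^2\le9\tau^4\sum_e\|A_e\xi\|^2$$

where $e$ ranges over its odometry edges between those times.

*Proof:* Let $a^2$ be the last sum. Taking partial sums is an operator of norm at most $\tau$. By (1), $\|\phi\|\le\tau a$ and $\|r\|\le\tau(a+\|\phi\|)\le2\tau^2a$. ■

In particular, the minimizer defining (5) is unique. Let $X\zeta$ be the minimizing trajectory when $y=0$. Then,

$$\langle AX\zeta,A\xi'\rangle=0\quad\text{whenever }\xi'\text{ vanishes at times }t_0\text{ and }t_1.\tag{6}$$

It follows that $S=(AX)^\top AX$ and $\eta=(AX)^\top y$. Comparison with the extension of $\zeta$ by zero gives $\|AX\|^2\le\Lambda$.

Let $\mathcal E_k(\xi)$ be the sum of $\|A_e\xi\|^2$ over edges whose endpoints both belong to robots with index at most $k$. Define

$$\mathcal H_K\triangleq\{X\zeta:\ \zeta\text{ vanishes on all robots with index at most }K\}.$$

*Lemma 5 (Energy Decay Along the Convoy):* Let $\tau\ge1$ be an integer, and put $\Gamma=\lceil6\sqrt w\rceil\tau^2$ and $m=3wT/\tau$. Suppose that $k\ge0$ and $k'\triangleq k+8w\Gamma\le K$. Then, $\mathcal E_k\le\mathcal E_{k'}/2$ on a subspace of $\mathcal H_K$ of codimension at most $2m$.

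*Proof:* First, fix a cut $j$ with $w\le j\le K$, and put $D_j=\mathcal E_{j+w}-\mathcal E_{j-w}$. For $\xi\in\mathcal H_K$, let $\xi'$ agree with $\xi$ on robots $i\le j$ and vanish elsewhere. By (6),

$$\mathcal E_j(\xi)=-\sum_{e\text{ crossing the cut}}\langle A_e\xi,A_e\xi'\rangle.$$

A crossing edge starts at a pose $a$ of a robot in $(j-w,j]$ and satisfies $\|A_e\xi'\|\le2\|\xi_a\|$. At most $w$ such edges start at each pose, and all are counted in $D_j$. Thus,

$$\mathcal E_j(\xi)\le2\sqrt w\,D_j(\xi)^{1/2}\Big(\sum_{j-w<i\le j}\sum_t\|\xi_{i,t}\|^2\Big)^{1/2}.$$

These $w$ robots have $\xi_{i,t_0}=0$. Require also that $\xi_{i,t}=0$ at $t=t_0+\tau,t_0+2\tau,\dots$. This imposes at most $m$ linear conditions. Their odometry edges are counted in $D_j$, so Lemma 4 gives

$$\mathcal E_j\le\Gamma D_j\quad\text{on a subspace of codimension at most }m.\tag{7}$$

Now, split $\mathcal H_K=\mathcal P\oplus\mathcal P'$ so that the quadratic form $\mathcal E_k-\mathcal E_{k'}/2$ is positive definite on $\mathcal P$ and nonpositive on $\mathcal P'$. It suffices to bound $d=\dim\mathcal P$.

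The form $\mathcal E_{k'}\ge\mathcal E_k$ defines an inner product on $\mathcal P$, and we take traces with respect to it. For the $4\Gamma$ cuts $j=k+w,k+3w,\dots,k'-w$, the nonnegative forms $D_j$ sum to at most $\mathcal E_{k'}$. One of them therefore has trace at most $d/(4\Gamma)$.

For that cut, (7) gives $D_j\ge\mathcal E_k/\Gamma\ge\mathcal E_{k'}/(2\Gamma)$ on a subspace of $\mathcal P$ of dimension at least $d-m$. Hence, $(d-m)/(2\Gamma)\le d/(4\Gamma)$, which yields $d\le2m$. ■

*Theorem 2 (Rank of Marginal Information):* Consider any mission, time block, index $j$, and $\delta\in(0,1/2]$. The submatrix of $S$ coupling robots $i\le j$ to robots $i>j$ is within $\delta$, in operator norm, of a matrix of rank at most $CT^{2/3}\log(1/\delta)$.

*Proof:* Take $\tau=\lceil T^{1/3}\rceil$, $\kappa=\lceil2\log(\Lambda/\delta)\rceil$, and $K=j+w+8w\Gamma\kappa$. Apply Lemma 5 to $\kappa$ consecutive ranges, starting at $j+w$, and intersect the resulting subspaces. On the intersection,

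$$\mathcal E_{j+w}(X\zeta)\le2^{-\kappa}\Lambda\|\zeta\|^2.$$

Among the vectors supported on robots $i>j$, the corresponding $\zeta$ form a subspace of codimension at most

$$6(K-j)+2m\kappa\le C\kappa(\tau^2+T/\tau)\le CT^{2/3}\log(1/\delta).$$

Let $\zeta'$ be supported on robots $i\le j$, and let $\bar\zeta'$ be its extension by zero. By (6), $\zeta'^\top S\zeta=\langle A\bar\zeta',AX\zeta\rangle$. Only edges counted in $\mathcal E_{j+w}$ contribute. For $\zeta$ in the subspace, we obtain

$$|\zeta'^\top S\zeta|\le\Lambda2^{-\kappa/2}\|\zeta'\|\|\zeta\|\le\delta\|\zeta'\|\|\zeta\|.$$

Composing the submatrix with the projection onto the orthogonal complement of this subspace gives the required approximation. ■

### B. Compressed Estimator

Let $R$ be the rank bound of Theorem 2, rounded up. We use two operations.

To *merge* the summaries of adjacent blocks, add their quadratic functions and minimize over the shared time.

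To *compress* a summary, bisect the list of robots recursively. At each bisection, store the best rank-$R$ approximation of the submatrix coupling the two halves, in factored form, and use its transpose for the opposite submatrix. Store also the $6\times6$ diagonal blocks and $\eta$. Round the stored numbers finely enough to change the summary by at most $\delta$. This representation uses $O(N\min\{N,R\}\log N)$ numbers.

**Algorithm 2: Compressed incremental estimation at step $t$.**

1. Compute, compress, and store the summary of $(t-1,t]$.
2. While the last two stored blocks have equal length, replace them by their compressed merge.
3. Merge copies of all stored summaries, set the deviations at time 0 to zero, and minimize over those at time $t$.
4. Output the positions, clipped to $[-T^2,T^2]^2$.

If a stored number overflows or a minimization is not positive definite, the estimator outputs zero from then on.

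*Theorem 3 (Memory Upper Bound):* For every fixed $w$ and every $\varepsilon\in(0,1]$, Algorithm 2 with a suitable $\delta$ is $(1+\varepsilon)$-competitive and uses

$$s\le C\min\{N,T^{2/3}\}\log^6(NT/\varepsilon)$$

bits per robot.

*Proof:* Put $\Xi=C_2NT/\varepsilon$, with $C_2$ sufficiently large depending on $w$. Consider the event that every noise coordinate has magnitude at most $\Xi$. On this event, admissibility gives $\|y\|\le\Xi^C$. Hence, all exact summaries have norm at most $\Xi^C$.

With exact summaries, the algorithm computes the MAP estimate before clipping. Each minimization inverts a matrix whose quadratic form is a minimum of $\|A\xi\|^2$, over trajectories that vanish at the start of the block and are prescribed at the eliminated time. By Lemma 4, its least eigenvalue is at least $1/(9(T+1)^4)$.

The Schur complement formula now shows that a merge, or the final solve, turns input errors $\epsilon_0\le\Xi^{-C}$ into an error at most $\Xi^C\epsilon_0$.

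In a compression, each truncated submatrix is within $\epsilon_0$ of a submatrix of one covered by Theorem 2. Its truncation error is therefore at most $\epsilon_0+\delta$. At a given bisection depth, the submatrices occupy disjoint rows and columns. The resulting error is at most $C(\epsilon_0+\delta)\log N$.

Every output comes from a tree of these operations of depth $O(\log T)$. Taking $\delta=\Xi^{-C'\log T}$ for a large $C'$ keeps every intermediate error in the required range. It also makes the final deviation from the MAP estimate at most $1/\Xi$.

Clipping cannot increase the estimation error. Outside the event, the squared error is at most $8T^4$, and this case has probability at most $CNTe^{-\Xi^2/2}$. Also, $V_{i,t}\ge2/\Lambda$ because $A^\top A\preceq\Lambda I$. Therefore,

$$\big(\mathbb E\|\hat r_{i,t}-r_{i,t}\|^2\big)^{1/2}\le V_{i,t}^{1/2}+2/\Xi\le(1+\varepsilon/3)V_{i,t}^{1/2}.$$

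This proves competitiveness.

Finally, $O(\log T)$ summaries are stored, each number takes $O(\log^2\Xi)$ bits, and $R=O(T^{2/3}\log^2\Xi)$. Multiplying these counts gives the memory bound. ■

### C. Scalability With Network Size and Time

*Corollary 2 (Optimal Memory):* Fix $w\ge3$ and $\rho>1$. The least number of bits per robot of a $\rho$-competitive estimator is $\tilde\Theta(\min\{N,T^{2/3}\})$.

*Proof:* Combine Theorems 1 and 3. ■

For $T\ge N^{3/2}$, the dense Kalman filter is thus optimal in memory up to logarithmic factors. For $T=N$, the filter and smoother both store order $N$ numbers per robot, while $\tilde\Theta(N^{2/3})$ bits suffice.

Theorem 1 restricts only the information available at the last step, so data that are archived and can no longer be read are free. It covers fixed-lag smoothers, sparsified marginals, and finite-precision iDFGO with a cap on how far into the past an update may reach. It does not bound the running time of an algorithm that retains everything and chooses adaptively what to read. As a worst-case statement, it is also consistent with the simulations in [1].

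## V. Conclusion

For linearized planar convoys with fixed $w\ge3$, localization within a constant factor of the centralized error takes $\tilde\Theta(\min\{N,T^{2/3}\})$ bits per robot in the worst case. A guarantee of bounded memory per robot must therefore restrict the missions or relax the accuracy requirement.

The cases $w=1,2$ remain open. With general physical graphs or loop closures across time, the lower bound still holds in the worst case, but our upper bound does not apply. We also do not know whether the optimal memory can be attained with localized communication.

## Appendix A

*Proof of Lemma 1:* By the Gauss–Markov theorem, it suffices to exhibit a linear unbiased estimator with the stated mean variance. Call the following quantities *elementary*:

- either coordinate of the change in $r$ over a waiting slot;
- the component of the change in $r$ along a drive;
- either coordinate of the difference in $r$ at a meeting.

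In each case, the term $\phi_aJd_e$ in (1) is zero or is orthogonal to the component in question. Summing measurements therefore gives independent unbiased estimates, each with variance at most $\ell$. During the motion, a unit has $O(bL)$ elementary quantities.

Each stretch in (3) is a combination of elementary quantities with bounded coefficients. These are the drive along that side, and the waits and meetings that link its ends to the poses named in (3).

Similarly, $U'-U$ differs from the leader's horizontal increment over the whole Read only by horizontal drives and waits. The difference $q_--q_+$ differs from the lower leader's horizontal increment over instruction 4 by two horizontal drives. Each elementary quantity is used in at most two Reads.

For the level-0 leader of unit $k$, let $\Delta_{k,i}$ be its average $u$ over the second contact slot of $\mathrm{Sum}(0,\{i\})$, minus its average over the first. Its horizontal increment over that procedure differs from $\Delta_{k,i}$ by a quantity that its odometry in the contact slots estimates with variance at most $2\ell$. These estimates are independent for different $i$.

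Let $Z_k$ be the final horizontal deviation of the level-$L$ leader. Unroll (3), noting that every product of gains has magnitude at most 1, and include the final wait. This gives

$$Z_k=\sum_{i=1}^bM_{ki}\Delta_{k,i}+\Theta_k\tag{8}$$

where $\Theta_k$ has an unbiased estimate with variance $O(bL\ell+T)=O(TL)$. For $k\le b$, the beacon also provides an estimate of $Z_k$ with variance $T+1$. These estimates use no contact edges and are independent across units.

Consider the target in unit $b+j$. Write row $j$ of $H$ as a column $H_j$, and put $\beta=WH_j/b$. Then, $\beta^\top W=H_j^\top$, $\|\beta\|\le1$, and $\mathbb E\beta\beta^\top=I_b/(3b)$. By (8) and telescoping,

$$Z_{b+j}=\Theta_{b+j}+\sum_{k\le b}\beta_k(Z_k-\Theta_k)+\sum_{i=1}^b\sum_{m<b+j}\Pi_{m,i}(\Delta_{m+1,i}-\Delta_{m,i})$$

where $\Pi_{m,i}=\sum_{k\le\min\{m,b\}}\beta_kW_{ki}$. The first two terms are estimated with variance $O(TL)$.

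Contact edges are horizontal, so their horizontal measurements contain no heading term. Consecutive level-0 leaders are $L+1$ bus links apart. Averaging over contact slots therefore gives independent estimates of the differences $\Delta_{m+1,i}-\Delta_{m,i}$, each with variance $2(L+1)/\ell$.

Since $\mathbb E\Pi_{m,i}^2\le1/3$, the last term contributes mean variance $O(b^2L/\ell)$. This is $O(TL)$, because $b\le\ell^2$ and $b\ell\le T$.

Finally, the surveyor only waits and drives vertically before meeting the target, which then waits. This estimates the target's vertical deviation with variance at most $T+1$. ■

*Proof of Lemma 2:* We first bend a single drive with step $d$. Suppose that its prescribed change $\Delta r$ is orthogonal to $d$. In the time index of the slot, set

$$\phi_t=\theta\,t(\ell-t),\qquad r_{t+1}=r_t+\phi_tJd.$$

The total change is $\theta(\ell^3-\ell)Jd/6$. Since $\|d\|\ge1/4$ and $\ell\ge2$, it equals $\Delta r$ for some $|\theta|\le32\|\Delta r\|/\ell^3$. The heading deviation vanishes at both ends, and the translation part of (1) vanishes throughout. Thus,

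$$\sum_{e\text{ in the drive}}\|A_e\xi\|^2\le\theta^2\ell^3\le C\|\Delta r\|^2/\ell^3.\tag{9}$$

We now prescribe $r$ at slot boundaries. Waiting robots keep $r$ constant and have $\phi=0$. Robots that meet receive equal values.

We maintain the following invariant. At the start of $\mathrm{Sum}(h,\mathcal I)$, all robots of levels at most $h$ have $r=0$. At its end, those below level $h$ have $r=0$, and those of level $h$ in unit $k$ have $r=(z,0)$. Here, $z=x_i$ if $h=0$ and $\mathcal I=\{i\}$, while $z=\sum_{i\in\mathcal I}M_{ki}x_i$ if $h\ge1$.

For $h=0$, every bus robot acquires the deviation $(x_i,0)$ on its upward drive.

In a Read, the leader and helper start with a common value $(U,0)$. Set $v=q_+=0$, let $q_-$ be the value produced by instruction 4, and set $U'=U+\gamma q_-$. Choose $v_\pm$ so that $f_\pm=0$, and choose $v'$ so that $f'_+=0$. Then, (3) gives $f'_-=0$.

Horizontal drives change only the vertical deviation, which is zero at home. The upward drive of instruction 8 resets the horizontal deviation of level $h-1$ to zero. This proves the invariant.

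The surveyor acquires the level-$L$ leader's deviation on its vertical drive, and beacons keep $r=0$. Every prescribed change is orthogonal to its drive, so (9) applies.

Property 1 follows from the invariant. Outside drives, $A_e\xi$ vanishes except on the beacon edges, where it equals $(-(Wx)_k,0,0)$. This proves property 2.

For property 3, there are $2b/2^h$ Reads at level $h$. Apart from bus excursions and the recursive call, each has $O(1)$ drives per unit. They satisfy $\|\Delta r\|\le C(|U|+|q_-|)$, so $\mathbb E_x\|\Delta r\|^2\le C\alpha^22^h$ by independence of the $x_i$.

Bus excursions add $O(bL)$ drives per unit with $\|\Delta r\|\le\alpha$. The surveyor adds one drive with $\mathbb E_x\|\Delta r\|^2\le b\alpha^2$. Summing (9) over all levels and all $2b$ units gives

$$C\alpha^2b^2L/\ell^3=Cb.$$

Every coordinate of $\xi$ has magnitude at most $Cb\alpha\le CT^{3/2}$. By (2), this is at most $T^2$. ■

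*Proof of Lemma 3:* Suppose that $\mathbb E\|\hat z-\mathbf Hg\|^2\le\lambda Bb^2$ for some $\lambda>0$. Put

$$F=\|\hat z-\mathbf Hg\|^2/(2b\lambda).$$

Let $\mathbb P$ be the true law, and let $\mathbb Q$ be the law under which $Y$ is pure noise. Their relative entropy is $D(\mathbb P\|\mathbb Q)=\mathbb E\|a\|^2/2$. By a change of measure and Jensen's inequality,

$$\mathbb E_{\mathbb Q}e^{-F}\ge e^{-\mathbb E_{\mathbb P}F-D(\mathbb P\|\mathbb Q)}\ge e^{-(1+C_0)Bb/2}.$$

For a fixed memory value $m$, let $\psi(\mathbf H,m)=\mathbb E_{g,\omega}e^{-F}$. Under $\mathbb Q$, the pair $(\mathbf H,\mu)$ is independent of $(g,\omega)$. A second use of Jensen's inequality gives

$$e^{-(1+C_0)Bb^2/4}\le\mathbb E_{\mathbb Q}\psi(\mathbf H,\mu)^{b/2}\le\sum_m\mathbb E_{\mathbf H}\psi(\mathbf H,m)^{b/2}.\tag{10}$$

Fix $m$, and write the power as an expectation over $b/2$ independent copies of $(g,\omega)$. Condition on these copies, which fixes all the estimates. For one block, let $G\in\mathbb R^{b\times b/2}$ contain its query vectors, and put $K=G^\top G/(b\lambda)$.

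The uniform density on $[-1,1]$ is at most three times the standard normal density. Hence, for a row $h$ of this block and any fixed vector $z$, Gaussian integration gives

$$\mathbb E_h\exp\!\Big(-\frac{\|G^\top h-z\|^2}{2b\lambda}\Big)\le3^b\det(I+K)^{-1/2}.$$

The $b$ independent rows together contribute at most

$$3^{b^2}\det(I+K)^{-b/2}\le3^{b^2}(\det K)^{-b/8}.$$

At a further cost of $3^{b^2/2}$, we may take $G$ to be standard Gaussian. By Gram–Schmidt, $\det(G^\top G)$ is then a product of independent variables $\chi^2_k$ with $b/2<k\le b$. For $p=b/8$,

$$\mathbb E(\chi_k^2)^{-p}=\prod_{j=1}^p(k-2j)^{-1}\le(4/b)^p.$$

Thus, $\mathbb E(\det K)^{-b/8}\le(4\lambda)^{b^2/16}$. Multiply over the $B$ blocks, insert the result in (10), and take the $Bb^2$th root:

$$e^{-(1+C_0)/4}\le2^{C_0}3^{3/2}(4\lambda)^{1/16}.$$

This bounds $\lambda$ below by a positive constant depending only on $C_0$. ■
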